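# Independence of High Dimension, Low Sample Size Observations Is Testable up to a Sharp Spectral Boundary

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Independent high-dimensional observations tend to form a regular simplex. The results of Ahn et al. (2007) suggest two explanations for a distorted simplex: strongly correlated variables, or dependent observations. We determine when a single data matrix can separate the two without structural assumptions on either. We construct a test of independence whose level is guaranteed in finite samples for every distribution of the observations. Against dependence with generic eigenvectors, it is consistent whenever the limiting sample spectrum is not a Marchenko–Pastur law. Conversely, if the limit is a Marchenko–Pastur law satisfying a regularity condition, no test is consistent on any neighbourhood of the alternative, even if validity is required only for Gaussian data. The converse rests on a contiguity theorem for Wishart eigenvalues under full-rank changes of the covariance matrix. For spherical variables the boundary is a critical ratio of dimension to sample size, and no regularity condition is needed.

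*Some key words:* Contiguity; Distribution-free test; Free cumulant; High dimension, low sample size; Matrix normal distribution; Non-independent samples.

## 1. INTRODUCTION

Methods for high dimension, low sample size data usually allow the $d$ variables to be correlated but take the $n$ observations to be independent. Hall et al. (2005) found that such observations lie near the vertices of a regular simplex, and Ahn et al. (2007) related this representation to a condition on the population eigenvalues. In their §5.1, Ahn et al. also showed that, if the observations have covariance matrix $B$ among themselves, the limiting configuration is determined by $B$. An irregular configuration may therefore mean either that the eigenvalue condition fails or that the observations are dependent. We ask whether the data can tell which.

Efron (2009) met this difficulty with microarrays and showed how closely correlation between genes imitates correlation between arrays. Hoff (2016) proved that, for $d\ge n$, no nontrivial test is invariant under all nonsingular linear transformations of the variables. Positive results, such as those of Pan et al. (2014) and Chen & Liu (2018), restrict the dependence between variables or look for a particular pattern in $B$, such as one large entry. Hutter (2022) tested independence of exchangeable data through repeated values, which continuous data do not have.

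In this paper neither covariance matrix has a known structure. Section 2 shows that generic dependence is then invisible if $d\le n$. Section 3 shows that it can become visible when $d>n$, even though the null hypothesis contains all distributions on $\mathbb R^d$. The main result, in §4, is that the resulting criterion is sharp: when the limiting spectrum is regular and could have come from an independent Gaussian sample, no finer feature of the data permits consistent detection. Section 5 gives explicit thresholds and states what remains open.

Several tools come from earlier work. The test is built from the moment estimators of Kong & Valiant (2017). Our contiguity theorem is a full-rank counterpart of the result of Onatski et al. (2013) for a rank-one perturbation of the identity. Its proof uses a small-coupling expansion of an orthogonal integral, of the kind developed by Collins et al. (2009) and Figalli & Guionnet (2016). The coupling in our problem is not small, and the main step is to divide the spectrum into blocks on which it is.

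## 2. PROPERTIES OF THE DUAL SAMPLE COVARIANCE MATRIX

Let $X=[x_1,\ldots,x_n]$ be the $d\times n$ data matrix and let $S_D=n^{-1}X^TX$. The null hypothesis is that the $x_i$ are independent and identically distributed. The alternatives are those of Ahn et al. (2007, §5.1),
$$X=\Sigma^{1/2}ZB^{1/2},\tag{1}$$
where $Z$ has independent standard normal entries. We say that $B$ is in *general position* if $B=O\,\mathrm{diag}(\beta)O^T$, where $O$ is uniform on the orthogonal group and independent of $\beta$, $\Sigma$ and $Z$. Power is then averaged over $O$. This expresses ignorance of the pattern of dependence, and it makes the observations exchangeable.

A 'law' will mean a compactly supported probability measure on $[0,\infty)$. We use standard facts from free probability (Nica & Speicher, 2006). The free cumulant $\kappa_k(\mu)$ is a polynomial in the first $k$ moments of $\mu$, and $\boxtimes$ denotes free multiplicative convolution. Suppose that $d/n\to\gamma<\infty$, and that $B$ and $\Sigma$ have bounded norms and limiting spectral distributions $\nu$ and $H$. Then the spectral distribution of $S_D$ converges to
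$$\mu=\nu\boxtimes \mathrm{MP}_\gamma(H),\qquad \kappa_k\{\mathrm{MP}_\gamma(H)\}=\gamma\int x^k\,dH(x),\tag{2}$$
where $\mathrm{MP}_\gamma(H)$ is the Marchenko–Pastur law with population spectrum $H$.

For $\gamma\ge1$, let $V$ be uniform among $d\times n$ matrices with orthonormal columns. The compression $V^T\Sigma V$ has a limiting spectrum $[H]_\gamma$, with free cumulants $\gamma^{1-k}\kappa_k(H)$.

Let $\mathcal M_\gamma$ be the set of laws $\mu$ such that
$$\gamma q_0+\sum_{k\ge1}q_k\kappa_k(\mu)\ge0\tag{3}$$
for every polynomial $q(x)=\sum q_kx^k$ that is nonnegative on $[0,\infty)$. Free cumulants of a law grow at most exponentially. Hence, by the solution of the Stieltjes moment problem, $\mathcal M_\gamma$ is exactly the set of laws $\mathrm{MP}_\gamma(H_0)$ as $H_0$ varies.

For $\gamma=\infty$ we impose (3) only when $q_0=0$. Then $\mu\in\mathcal M_\infty$ means that $\kappa_k(\mu)=\int x^{k-1}d\Pi$ for a finite, compactly supported measure $\Pi$ on $[0,\infty)$. These are the free regular laws, a subclass of the freely infinitely divisible laws (Arizmendi et al., 2013).

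The first theorem gives cases in which the two kinds of dependence are exactly confounded. It is an elementary finite-sample counterpart of known identities for free compressions.

THEOREM 1. *For any $\Sigma$, the distribution of $X$ in (1) is a mixture of distributions of independent, identically distributed, zero-mean Gaussian samples in each of the following cases:*

(i) *$d\ge n$ and $B=V^TAV$, where $A$ is a nonnegative definite $d\times d$ matrix and $V$ is uniform, independently of $A$ and $Z$;*

(ii) *$d\le n$ and $B$ is in general position.*

*Proof.* For (i), let $Q$ be an independent uniform $d\times d$ orthogonal matrix. We claim that
$$Z(V^TAV)^{1/2}\quad\text{and}\quad (QAQ^T)^{1/2}Z\tag{4}$$
have the same distribution. Both distributions are invariant under left and right orthogonal multiplication, so it suffices to compare singular values.

Write $Q^TZ=V_1R$, with $R=(Z^TZ)^{1/2}$ and $V_1$ uniform and independent of $R$. The squared singular values of the second matrix are the eigenvalues of $R^2V_1^TAV_1$. Those of the first are the eigenvalues of $R^2V^TAV$. This proves the claim, and left multiplication by $\Sigma^{1/2}$ gives (i).

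For (ii), interchange $d$ and $n$ in (4) and transpose. Then $ZB^{1/2}$ is distributed as $C^{1/2}Z$ for a random $d\times d$ matrix $C$ independent of $Z$. □

## 3. A DISTRIBUTION-FREE TEST OF INDEPENDENCE

We now test (3) without assuming that the observations have any moments. Let $M=\|S_D\|$ be the largest eigenvalue of $S_D$. Discard the longest observation, breaking ties at random, and relabel the others in their original order. Put $U_0=d$ and
$$U_k=\binom{n-1}{k}^{-1}\sum_{i_1<\cdots<i_k}(x_{i_1}^Tx_{i_2})(x_{i_2}^Tx_{i_3})\cdots(x_{i_k}^Tx_{i_1}).$$
Fix $0<\alpha<1$ and $1\le K<n$. The test rejects if $M>0$ and
$$\min_q\ \frac1n\sum_{k=0}^K\frac{q_kU_k}{M^k}<-\delta_n,\qquad \delta_n=n^{-1/2}(30K/\alpha)^{K+1}.\tag{5}$$
The minimum is over polynomials of degree at most $K$ that are nonnegative on $[0,\infty)$ and satisfy $\sum|q_k|\le1$. It can be computed by semidefinite programming.

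THEOREM 2. (i) *For every $n$ and $d$, and independent observations from any distribution on $\mathbb R^d$, the test (5) rejects with probability at most $\alpha$.*

(ii) *Let $n\to\infty$, $d/n\to\gamma\in(0,\infty]$ and $K\to\infty$, with $K\log K=o(\log n)$. Suppose that the distribution of $X$ is invariant under right orthogonal multiplication, that $M=O_p(1)$, and that the spectral distribution of $S_D$ converges in probability to a law $\mu\notin\mathcal M_\gamma$. Then the rejection probability tends to one.*

*Proof.* (i) Break ties by independent uniform variables. Condition on the index, value and tie-breaker of the discarded observation, and write its squared length as $n\rho$. The other observations are then independent and identically distributed, with $\|x_i\|^2\le n\rho$. Let $\Sigma_*$ be their second moment matrix and let $s=\max(\rho,\|\Sigma_*\|)$. Then $E(U_k)=\mathrm{tr}(\Sigma_*^k)$.

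Given $c\ge1$ of its arguments, say $y_1,\ldots,y_c$, a summand of $U_k$ has conditional mean
$$\prod_{l=1}^c y_l^T\Sigma_*^{j_l}y_{l+1},\qquad y_{c+1}=y_1,\quad \sum_l j_l=k-c.$$
Bound the square of the last factor by $n^2s^{2j_c+2}$. Then integrate over $y_c,\ldots,y_2$ in turn, using
$$E\{(y_l^T\Sigma_*^jy_{l+1})^2\mid y_l\}=y_l^T\Sigma_*^{2j+1}y_l\le ns^{2j+2}.$$
The conditional mean thus has second moment at most $n^{c+1}s^{2k}$. By the Cauchy–Schwarz inequality, this also bounds the covariance of two summands sharing exactly $c$ indices. The proportion of such pairs is at most $\binom kc(2k/n)^c$, so
$$\mathrm{var}(U_k)\le n(3k)^ks^{2k}.\tag{6}$$

Next we compare $s$ with $M$. Always $M\ge\rho$, so $s\le16M/\alpha$ if $\|\Sigma_*\|\le16\rho/\alpha$. Otherwise, let $v$ be a leading unit eigenvector of $\Sigma_*$. The sum $n^{-1}\sum_{i<n}(v^Tx_i)^2$ is at most $M$. It has mean $e\ge\|\Sigma_*\|/2$ and variance at most $\rho e$, so it falls below $e/2$ with probability at most $4\rho/e\le\alpha/2$. In both cases $\mathrm{pr}(s>16M/\alpha)\le\alpha/2$.

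Combining this with (6) and Chebyshev's inequality, we have, with probability at least $1-\alpha$,
$$\max_{k\le K}\frac{|U_k-\mathrm{tr}(\Sigma_*^k)|}{nM^k}\le\Big(\frac{16}\alpha\Big)^K\Big\{\frac{2K(3K)^K}{\alpha n}\Big\}^{1/2}\le\delta_n.$$
Since $\mathrm{tr}\{q(\Sigma_*/M)\}\ge0$, the test does not reject on this event.

(ii) Condition on the eigenvalues of $S_D=(s_{ij})$, which we may take to be bounded, and fix $k$. If all $n$ observations are used, then
$$n^{-1}U_k=\{k!+o(1)\}\,n^{-1}\mathrm{tr}(S_+^{k-1}S_D),$$
where $S_+$ is the strictly upper triangular part of $S_D$. Its mean is $n^{k-1}E(s_{12}s_{23}\cdots s_{k1})$. For bounded, orthogonally invariant matrices with limiting spectrum $\mu$, this tends to $\kappa_k(\mu)$ by the orthogonal Weingarten formula (Collins & Śniady, 2006); see also Maillard et al. (2019).

Triangular truncation contracts the Frobenius norm and increases the operator norm by a factor $O(\log n)$. The statistic is therefore a Lipschitz function of the eigenvector matrix, with constant $O(n^{-1/2}\log^kn)$. Its variance tends to zero by the Poincaré inequality on the rotation group. Discarding any one observation changes $S_+$ and $S_D$ by matrices of rank at most two, and so changes the statistic by $O(n^{-1}\log^kn)$. Hence $n^{-1}U_k\to\kappa_k(\mu)$ in probability.

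Take $q$ violating (3), and use $q(Mx)/\sum|q_k|M^k$ in (5). The resulting value is negative and bounded away from zero in probability, whereas $\delta_n\to0$. □

## 4. THE DETECTION BOUNDARY

### 4.1. *The problem setting*

Let $d/n\to\gamma\in(1,\infty)$, let $\nu$ and $H$ be laws supported in an open interval $(0,L)$, and define $\mu$ by (2). The support of $\mu$ is bounded away from zero.

Let $\mathcal A_n(\eta)$ consist of the models (1) in which $B$ is in general position, $\|B\|,\|\Sigma\|\le L$, and the two spectral distributions are within Lévy distance $\eta$ of $\nu$ and $H$.

We call $\mu$ *regular* if its support is a finite union of intervals and
$$h^{-2}\inf_{x\in\mathrm{supp}(\mu)}\mu([x-h,x+h])\to\infty\quad\text{as }h\to0.\tag{7}$$
This allows the square-root edges typical of Marchenko–Pastur laws (Silverstein & Choi, 1995), as well as cube-root cusps.

THEOREM 3. (i) *If $\mu\notin\mathcal M_\gamma$, then for some $\eta>0$ the minimum power of (5) over $\mathcal A_n(\eta)$ tends to one, with $K$ as in Theorem 2(ii).*

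(ii) *Suppose that $\mu\in\mathcal M_\gamma$ and that $\mu$ is regular. Consider any sequence of tests having level $\alpha<1$ for all independent, identically distributed, zero-mean Gaussian samples. For every $\eta>0$, the upper limit of their minimum power over $\mathcal A_n(\eta)$ is less than one.*

Thus enlarging the null hypothesis from Gaussian distributions to all distributions does not move the boundary. If validity for zero-mean Gaussian data suffices, general position can be dropped from (i). One multiplies $X$ on the right by a uniform orthogonal matrix before applying (5), which preserves the null hypothesis and gives consistency for all eigenvectors of $B$.

Part (ii) must exclude tests based on eigenvalue spacings, extreme eigenvalues or any other fine feature. The next three subsections prepare its proof.

### 4.2. *An integral over the orthogonal group*

For symmetric $m\times m$ matrices $A$ and $C$, write $\tau=m^{-1}\mathrm{tr}$ and
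$$J_\theta(A,C)=\log E\exp\{\theta m^2\tau(AOCO^T)\},$$
where $O$ is uniform on the orthogonal group.

LEMMA 1. *There are absolute constants $\theta_0>0$ and $m_0$ such that, for $0\le\theta\le\theta_0$, $m\ge m_0$ and $\|A\|,\|C\|\le1$,*
$$\Big|J_\theta(A,C)-m^2\sum_{j=1}^pP_j(A,C)\Big|\le m^{-1},\qquad p=\lceil3\log_2m\rceil.$$
*Here $P_j$ is a linear combination of products $\prod_u\tau(A^{k_u})\prod_v\tau(C^{l_v})$ with $\sum k_u=\sum l_v=j$. Its coefficients depend only on $m$ and $\theta$, and their absolute values sum to at most $2^{-j}$.*

*Proof.* Put $N=OCO^T$. In a cyclic word in $A$ and $N$, call a place where the letter changes a junction. A word with $2k$ junctions has order $k$. A monomial is a product $\prod\tau(w_i)$ over words $w_i$, and its order is the sum of their orders $k_i$. Monomials of order zero do not depend on $O$.

Let $R=10^4$, $\omega(0)=1$ and $\omega(k)=R^k/(100k^2)$ for $k\ge1$. Give a monomial containing $j$ letters $N$ the weight $2^j\prod\omega(k_i)$. Let $\|\cdot\|_*$ be the corresponding weighted $\ell_1$ norm on formal linear combinations of monomials. Since $\sum_{0<i<k}i^{-2}(k-i)^{-2}\le14k^{-2}$, for $k\ge1$ we have
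$$\sum_{i=1}^{k-1}\omega(i)\omega(k-i)+\sum_{i=0}^{k-1}\omega(i)\omega(k-1-i)\le\omega(k)/4.\tag{8}$$

For $\xi=e_ue_v^T-e_ve_u^T$ with $u<v$, let $D_\xi$ denote differentiation along $O\mapsto e^{t\xi}O$, and put $\Delta=\sum_\xi D_\xi^2$. The operator $D_\xi$ inserts $\pm\xi$ at each junction in turn. Direct calculation gives $\sum\xi^2=-(m-1)I$ and
$$\sum_\xi\tau(\xi F\xi G)=\tau(F^TG)-m\tau(F)\tau(G),$$
$$\sum_\xi\tau(\xi F)\tau(\xi G)=m^{-1}\{\tau(F^TG)-\tau(FG)\}.\tag{9}$$

Let $f$ be a monomial of order $k$, with $1\le k\le p$. The terms of $\Delta f$ are of three kinds.

First, two insertions at the same junction contribute $-2k(m-1)f$ in total.

Secondly, insertions at different junctions of one word give terms with coefficient $\pm m$ in which the word is split in two. Fix the first junction in a word of order $k'$. As the second varies, the orders of the pieces run through the pairs occurring in (8), with $k'$ in place of $k$. These terms therefore have total norm at most $2km\|f\|_*/4$.

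Thirdly, $O(k^2)$ terms reverse part of a word or merge two words. They have bounded coefficients, and each has weight $O(k^2)\|f\|_*$.

Since $p=O(\log m)$, it follows for large $m$ that
$$-\Delta f=2km(f+T_1f),\qquad\|T_1f\|_*\le\|f\|_*/2,$$
where $T_1$ preserves the number of letters of each kind.

Similarly, define $T_2f$ by
$$\sum_\xi D_\xi\{m^2\tau(AN)\}D_\xi f=2kmT_2f.$$
By (9), the left-hand side consists of $8k$ terms with coefficient $\pm m$. Each has one more letter of each kind than $f$, and weight at most $2R\|f\|_*$. Hence $\|T_2f\|_*\le8R\|f\|_*$.

Let $E_\theta$ denote expectation under the density proportional to $\exp\{\theta m^2\tau(AN)\}$. Integration by parts on the group gives
$$E_\theta(f)=E_\theta(\theta T_2f-T_1f).\tag{10}$$
With $\theta_0=(32R)^{-1}$, the expression on the right has norm at most $3\|f\|_*/4$.

Start from $\tau(AN)$, which has norm 200, and repeatedly apply (10) to all monomials of positive order having at most $p$ letters $N$. The total norm never increases, and the norm of the part still being replaced decreases geometrically. In the limit there remain monomials of order zero, and monomials with $p+1$ letters $N$. Those with $j$ letters $N$ have coefficients of absolute sum at most $200\times2^{-j}$.

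Every monomial is bounded by one, and $\partial J_\theta/\partial\theta=m^2E_\theta\{\tau(AN)\}$. Integrating in $\theta$ proves the lemma, because $200\theta_0\le1$ and $m^22^{-p}\le m^{-1}$. □

### 4.3. *Contiguity of Wishart eigenvalues*

For $a=(a_1,\ldots,a_n)$, let $\mathcal P_a$ be the distribution of the eigenvalues of a $\mathcal W_n\{r,\mathrm{diag}(a)\}$ matrix, where $n\le r=O(n)$. Two sequences of distributions are mutually contiguous if events whose probabilities tend to zero under either sequence also do so under the other.

THEOREM 4. *Let $\mu$ be a regular law without atoms, supported in $(0,\infty)$. Let $a$ and $b$ be deterministic vectors of length $n\to\infty$ such that*

(a) *both empirical distributions converge to $\mu$;*

(b) *the largest distance from an entry to $\mathrm{supp}(\mu)$ tends to zero;*

(c) *$a$ and $b$ have equally many entries near each component of $\mathrm{supp}(\mu)$;*

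(d) *for a constant $D$, and all smooth $f$ supported in a fixed neighbourhood of $\mathrm{supp}(\mu)$,*
$$\Big|\sum_if(a_i)-\sum_if(b_i)\Big|\le D\|f\|_{C^6}.$$

*Then $\mathcal P_a$ and $\mathcal P_b$ are mutually contiguous.*

*Proof.* We first divide $a$ and $b$ into matching blocks. Fix a small $h>0$, to be chosen below. Cut each component of the support into cells of length between $h/2$ and $h$, and attach an auxiliary cell of length $h$ outside each end. For each cell choose a smooth decreasing function $\chi$ that equals one to the left of its middle third and zero to the right of it.

Round the numbers $\chi(a_i)$ to zero or one, in increasing order of $a_i$, so that all partial sums of the rounding errors lie in $(-1,1)$. Values already equal to zero or one are left unchanged. The indices rounded to one form the left set of the cell. Do the same for $b$.

For an auxiliary cell the two left sets have equal size, by (b) and (c). For any other cell their sizes differ by $O(1)$, by (d). We equalize them by adding indices from the last third of the cell, of which there are enough by (a).

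The left sets are nested. To each cell endpoint $c\in\mathrm{supp}(\mu)$, assign the block given by the difference of the left sets of the two adjoining cells. This partitions both $a$ and $b$ into a bounded number of blocks. The two blocks at $c$ have the same size $m$, lie within $h$ of $c$, and contain all but $O(1)$ of the entries within $h/6$ of $c$. Thus, for large $n$,
$$m\ge\tfrac12n\,\mu([c-h/7,c+h/7]).\tag{11}$$

Put $h'=4h/\min\mathrm{supp}(\mu)$ and $g(x)=(1-c/x)/h'$, so that $|g|\le1$ within $2h$ of $c$. Let $A$ and $A'$ be the diagonal matrices obtained by applying $g$ to the two blocks at $c$. Then
$$|\mathrm{tr}(A^k)-\mathrm{tr}(A'^k)|\le C_1k^6\qquad(k\ge1),\tag{12}$$
where $C_1$ does not depend on $n$ or $k$. Indeed, before rounding, this is (d) applied to $g^k$ times the difference of the two functions $\chi$. Rounding contributes $O(k)$ by summation by parts, and the added indices contribute $O(1)$.

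Write the Wishart matrix as $Y^TY$, where $Y$ is $r\times n$ with independent Gaussian columns. Multiply each block of columns on the right by an independent uniform orthogonal matrix. This preserves both the singular values of $Y$ and the independence of the blocks. Contiguity is preserved by finite products and by measurable maps, so it suffices to treat one rotated block.

Call this $r\times m$ block $Y$ again, and denote its two distributions by $\mathcal Q_a$ and $\mathcal Q_b$. Put $u=(m/r)^{1/2}$ and $\theta=4h'/u$. By (7) and (11), we can fix $h$ so small that $\theta\le\theta_0$ for every block. In particular $h'\le u$.

Define $C$ by $Y^TY=cr(I+8uC)$. The inverse covariance matrix of the block is a rotation of $c^{-1}(I-h'A)$, or of $c^{-1}(I-h'A')$. Averaging the Gaussian densities over this rotation gives
$$\frac{d\mathcal Q_b}{d\mathcal Q_a}(Y)\propto\exp\{J_\theta(A',C)-J_\theta(A,C)\}.\tag{13}$$
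Under either distribution, the eigenvalues of $Y^TY/(cr)$ lie between $(1-u)^3-o_p(1)$ and $(1+u)^3+o_p(1)$. Hence the event $\mathcal E=\{\|C\|\le1\}$ has probability tending to one under both.

Let $\bar C$ be $C$ with its eigenvalues clipped to $[-1,1]$, and set
$$\Psi=m^2\sum_{j=1}^p\{P_j(A',\bar C)-P_j(A,\bar C)\}.$$
In each term of $P_j$, replacing $A$ by $A'$ changes the first product by at most $C_1j^6/m$, by (12). The second product is a Lipschitz function of the eigenvalue vector of $\bar C$, with Euclidean constant $jm^{-1/2}$. Summing over $j$ shows that $\Psi$ has Lipschitz constant $O(m^{1/2})$ in that vector.

Singular values are Lipschitz in the Frobenius norm. The clipped eigenvalue vector therefore has Lipschitz constant $O(u^{-1}r^{-1/2})=O(m^{-1/2})$ in the standard normal variables that generate $Y$. Thus $\Psi$ is a Lipschitz function of these variables with bounded constant. By Gaussian concentration, every fixed exponential moment of $\Psi-E(\Psi)$ is bounded under $\mathcal Q_a$.

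It follows that the probability measure $\tilde{\mathcal Q}\propto e^\Psi\mathcal Q_a$ is mutually contiguous with $\mathcal Q_a$, and so $\tilde{\mathcal Q}(\mathcal E)\to1$. By Lemma 1 and (13), the densities of $\tilde{\mathcal Q}$ and $\mathcal Q_b$ are proportional on $\mathcal E$, up to a uniform factor $1+o(1)$. Both measures give $\mathcal E$ probability tending to one, so their total variation distance tends to zero. □

### 4.4. *Linear statistics of the sample eigenvalues*

We shall apply Theorem 4 with $a$ and $b$ themselves sample eigenvalues. The next lemma supplies (d). Its interpolation argument follows the idea of Bandeira et al. (2023).

LEMMA 2. *Let $\gamma>1$ and $d=\lfloor\gamma n\rfloor$, and let $H$ and $\nu$ be any laws. In (1), let the eigenvalues of $\Sigma$ and $B$ be the quantiles $\lambda_i=H^{-1}(i/d)$ and $\beta_j=\nu^{-1}(j/n)$. Then, uniformly in $n$ and real $s$, the eigenvalues $a_j$ of $S_D$ satisfy*
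$$E\Big|\sum_j\cos(sa_j^{1/2})-n\int\cos(sx^{1/2})\,d\mu(x)\Big|=O(1+s^4).$$

*Proof.* We may take $\Sigma$ and $B$ diagonal. For an integer $k\ge1$ and $t\in[0,1]$, let $Y$ be a $kd\times kn$ matrix of independent zero-mean normal entries. For $1\le u,v\le k$, the entry in row $p=(i,u)$ and column $q=(j,v)$ has variance
$$n^{-1}\lambda_i\beta_j\{t/k+(1-t)\delta_{uv}\}.$$
Let $\mathbf Y$ be the symmetric matrix with off-diagonal blocks $Y$ and $Y^T$ and zero diagonal blocks, and let $\Gamma(s)=\exp(\mathrm is\mathbf Y)$. For deterministic $F$, the Gaussian Poincaré inequality gives
$$\mathrm{var}[\mathrm{tr}\{F\Gamma(s)\}]=O(n^{-1}s^2\|F\|_F^2).\tag{14}$$
When $k=1$, $\mathrm{tr}\,\Gamma(s)=2\sum\cos(sa_j^{1/2})+d-n$. Its variance is $O(s^2)$, so only the mean remains to be treated.

Gaussian integration by parts shows that the derivative of $E\{\mathrm{tr}\,\Gamma(s)\}$ in $t$ is
$$-\frac sn\int_0^s\sum_{p,q}\lambda_i\beta_j(k^{-1}-\delta_{uv})\,E\{\Gamma_{pp}(w)\Gamma_{qq}(s-w)+\Gamma_{pq}(w)\Gamma_{pq}(s-w)\}\,dw.$$
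Since $\Gamma$ is unitary, the second product contributes $O(ks^2)$.

In the first product, sum over $i$ and $j$. By symmetry, the means of the two resulting factors do not depend on $u$ or $v$. The products of means therefore cancel, because $\sum_{u,v}(k^{-1}-\delta_{uv})=0$. The covariances are $O(s^2)$ by (14), and $\sum_{u,v}|k^{-1}-\delta_{uv}|\le2k$. The derivative is thus $O\{k(1+s^4)\}$.

At $t=0$ we have $k$ independent copies of the original model. At $t=1$ we have (1) with $\Sigma\otimes I_k$ and $B\otimes I_k$. Dividing by $k$ and letting $k\to\infty$ proves the assertion with $\mu$ replaced by the limiting spectrum $\mu_n$ of this enlarged model.

Finally, compare the enlarged model with the quantile model of sample size $kn$. After $O(k)$ entries are deleted, the diagonal covariance matrices of either are dominated by those of the other. Singular values increase with these diagonal entries, and deleting a row or column changes their counting function by at most one. The distribution functions of $\mu_n$ and $\mu$ consequently differ by $O(n^{-1})$, which contributes a further $O(|s|)$. □

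### 4.5. *Proof of Theorem 3*

For (i), choose $q$ violating (3). The left-hand side of (3) is a polynomial in finitely many moments of $\nu$ and $H$, so it stays negative within a small distance $\eta$. Every sequence of models from $\mathcal A_n(\eta)$ has a subsequence along which both spectra converge, and Theorem 2(ii) applies to that subsequence.

For (ii), write $\mu=\mathrm{MP}_\gamma(H_0)$; such a law has no atom in $(0,\infty)$. We use two published results. Both apply when the spectra of $B$ and $\Sigma$ converge and their eigenvalues lie in the supports of the limits.

First, the largest distance from an eigenvalue of $S_D$ to $\mathrm{supp}(\mu)$ tends to zero in probability. This follows from the strong asymptotic freeness of Gaussian and deterministic matrices (Male, 2012), proved in the real case by Fan et al. (2021).

Secondly, when $B=I$, each bounded gap of $\mathrm{supp}(\mu)$ determines a point outside the limiting population spectrum. With probability tending to one, the number of sample eigenvalues above the midpoint of the gap equals the number of population eigenvalues above that point (Bai & Silverstein, 1999).

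Suppose first that $d=\lfloor\gamma n\rfloor$. Let $X_1$ follow (1) with the quantile spectra of $\nu$ and $H$, and with $B$ in general position. Independently, let $X_0$ follow (1) with $B=I$ and the quantile spectrum of $H_0$. Let $a$ and $b$ be the eigenvalues of their dual sample covariance matrices.

Conditions (a) and (b) of Theorem 4 hold in probability. For $f$ supported in a fixed compact subset of $(0,\infty)$, Fourier inversion of $y\mapsto f(y^2)$ gives
$$\Big|\sum f(a_i)-\sum f(b_i)\Big|\le O(1)\,\|f\|_{C^6}\int\frac{|\sum\cos(sa_i^{1/2})-\sum\cos(sb_i^{1/2})|}{(1+|s|)^6}\,ds.$$
The integral has bounded mean by Lemma 2, so (d) holds with a random $D=O_p(1)$.

In particular, the counts in (c) differ by $O_p(1)$. We remove these differences by moving $O_p(1)$ population eigenvalues of $X_0$ within $\mathrm{supp}(H_0)$, across the separating points in the second result. The target counts are determined by $a$ alone, so $X_0$ remains a mixture of independent Gaussian samples. The change has rank $O_p(1)$ and so preserves (a) and (d), while (b) still holds by the first result. Thus (c) also holds with probability tending to one.

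Independently of everything else, let $Q$ be a uniform $d\times d$ orthogonal matrix and let $rW\sim\mathcal W_d(r,I)$, where $r=\ell d$ for a large fixed integer $\ell$. Define
$$X_j^*=W^{1/2}QX_j\qquad(j=0,1).$$
Both distributions are invariant under left and right orthogonal multiplication. Given $(a,b)$, the eigenvalues of $rn^{-1}X_1^{*T}X_1^*$ have distribution $\mathcal P_a$, and those of $rn^{-1}X_0^{*T}X_0^*$ have distribution $\mathcal P_b$.

It follows that the distributions of $X_0^*$ and $X_1^*$ are mutually contiguous. Otherwise some events would, along a subsequence, have probability tending to zero for one and bounded away from zero for the other. Since $D=O_p(1)$, we could select deterministic values of $(a,b)$ satisfying (a)–(d) for which the conditional probabilities behave in the same way. This would contradict Theorem 4.

Now $X_0^*$ is a mixture of independent Gaussian samples, so a test of level $\alpha$ accepts it with probability at least $1-\alpha$. By contiguity, the probability of accepting $X_1^*$ is bounded away from zero.

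Given $W$ and $Q$, the matrix $X_1^*$ follows (1) with $\Sigma$ replaced by $W^{1/2}Q\Sigma Q^TW^{1/2}$. Since $\|W-I\|\le3\ell^{-1/2}+o_p(1)$, for large $\ell$ this model belongs to $\mathcal A_n(\eta/2)$ with probability tending to one. The minimum power is therefore bounded away from one.

For general $d/n\to\gamma$, carry out the construction with $n'\ge n$ and $d'=\lfloor\gamma n'\rfloor\ge d$, where $n'/n\to1$, and retain the leading $d\times n$ submatrix. This preserves contiguity, the null hypothesis and general position. By interlacing, it changes the population spectral distributions by $o(1)$. □

## 5. DISCUSSION

### 5.1. *The number of variables needed*

In two important cases the boundary requires no regularity, and below it the power cannot even exceed the level. Define
$$\gamma^*(\nu)=\sup\{t\ge1:\ \nu=[H_0]_t\text{ for some law }H_0\}.$$
This is related to the divisibility indicator of Belinschi & Nica (2008), with the additional constraint that $H_0$ be supported on $[0,\infty)$.

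Consider matrices $B$ in general position, possibly with random eigenvalues, with norms $O_p(1)$ and limiting spectrum $\nu$. Call $\nu$ *detectable* if (5) is consistent against every such sequence. Call it *invisible* if, for some such sequence and all large $n$, every test valid for independent Gaussian samples has power at most its level.

COROLLARY 1. (i) *Let $\Sigma=I_d$ and $d/n\to\gamma\in(0,\infty)$. Then $\nu$ is detectable if $\gamma>\gamma^*(\nu)$ and invisible if $\gamma<\gamma^*(\nu)$. The second conclusion holds for every $\Sigma$.*

(ii) *Let $n\|\Sigma\|/\mathrm{tr}(\Sigma)\to0$. Then $\nu$ is invisible if it is free regular, and detectable otherwise.*

For fixed $n$, the assumption in (ii) is equivalent to the eigenvalue condition of Ahn et al. (2007).

*Proof.* (i) For $\gamma>1$, identity (4) gives $\mathrm{MP}_\gamma(H_0)=[H_0]_\gamma\boxtimes\mathrm{MP}_\gamma(\delta_1)$. Cancelling $S$-transforms, we see that $\nu\boxtimes\mathrm{MP}_\gamma(\delta_1)\in\mathcal M_\gamma$ only if $\nu=[H_0]_\gamma$ for some $H_0$. Theorem 2 now gives detectability.

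If $\gamma<\gamma^*(\nu)$, write $\nu=[H_0]_t$ with $t>\gamma$. Let $B$ be a random compression of a matrix of order $\lfloor tn\rfloor$ with limiting spectrum $H_0$. When $d\ge n$, the compression can be performed through dimension $d$, so Theorem 1(i) applies. Otherwise Theorem 1(ii) applies.

(ii) Rescale so that $\mathrm{tr}(\Sigma)=n$. Then $d/n\to\infty$ and $\|n^{-1}Z^T\Sigma Z-I\|\to0$ in probability. Thus $\mu=\nu$, and Theorem 2 applies if $\nu\notin\mathcal M_\infty$.

If $\kappa_k(\nu)=\int x^{k-1}d\Pi$, choose bounded diagonal matrices $\Lambda$ whose entries $l_i\ge0$ satisfy $n^{-1}\sum l_i\delta_{l_i}\to\Pi$. In Theorem 1(i) take $A=n^{-1}Z_1^T\Lambda Z_1$, where $Z_1$ is an independent standard normal matrix with $d$ columns. Then $V^TAV$ has norm $O_p(1)$ and limiting free cumulants $\lim n^{-1}\mathrm{tr}(\Lambda^k)=\kappa_k(\nu)$. □

The threshold can be bounded or evaluated in the following cases:

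(a) if $\nu$ consists of finitely many atoms, at least two, as for equicorrelated families of a common size, then $\gamma^*=1$;

(b) if $\nu$ is the limiting covariance spectrum of a stationary autoregressive moving average process other than white noise, then $\gamma^*\le2$;

(c) for a first-order moving average other than white noise, $\gamma^*=2$.

To verify these, let $G_\nu(z)=\int(z-x)^{-1}d\nu(x)$. If $\nu=[H_0]_t$ with $t>1$, the relation between their free cumulants gives, in the upper half-plane,
$$G_{H_0}(w)=G_\nu(z)/t,\qquad w=z+(t-1)/G_\nu(z).$$
Let $x$ be an atom of $\nu$, or an endpoint of its support at which $G_\nu$ has a power singularity. As $z=x+\mathrm iy\to x$, the point $w$ approaches $x$ nontangentially. Taking the limit of $(w-x)G_{H_0}(w)$ gives
$$H_0(\{x\})=[\nu(\{x\})+t-1]/t.$$

In (a) these masses sum to more than one. In (b) the spectral density is analytic, so both endpoints are such singularities and $2(t-1)/t\le1$. In (c), $\nu$ is an arcsine law, which equals $[H_0]_2$ when $H_0$ puts equal masses on its endpoints.

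### 5.2. *Dependence hidden by correlated variables*

Theorem 3(ii) covers cases beyond the exact confounding of Theorem 1. In terms of $S$-transforms, $\mu\in\mathcal M_\gamma$ if and only if $S_H(w)S_\nu(\gamma w)$ is the $S$-transform of a law $H_0$.

For example, let $H$ be a semicircle law with mean one and variance $v<1/4$. As the support of $\nu$ shrinks to $\{1\}$, $S_\nu$ tends to one uniformly on every disc. The $R$-transform of the candidate $H_0$ then tends to $1+vz$ in the same sense. The perturbation argument of Bercovici & Voiculescu (1995) shows that such a function is eventually the $R$-transform of a law with a positive density on an interval and square-root edges. The corresponding $\mu$ has the same form (Silverstein & Choi, 1995) and is regular.

Thus, with this $H$, sufficiently weak dependence cannot be detected consistently in the sense of Theorem 3. This includes the spectra in (a), which for spherical variables are detectable at every $\gamma>1$.

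### 5.3. *Limitations*

Theorem 3(ii) leaves open the laws that are not regular. Outside the cases of Corollary 1, it also does not decide whether some power above the level is attainable.

The negative results concern unknown eigenvectors of $B$. A known ordering or a sparse pattern can make dependence detectable below the boundary.

Finally, the critical value in (5) is very conservative, and a dominant sample eigenvalue reduces the power by inflating $M$. The test attains the boundary asymptotically, but a useful calibration at moderate $n$ requires further work.
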